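\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\tf}[1]{\mathtt{#1}}
\newcommand{\nalg}[1]{\mathfrak{#1}}
\newcommand{\fix}{\curlywedge}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\var}{\mathtt{Var}}
\newcommand{\fa}{\mathtt{fa}}
\newcommand{\Fr}{\mathtt{Fr}}
\newcommand{\Int}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{A Complete Calculus for the Strong Nominal Semantics\\ of Fixed-point Constraints}
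\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal algebra with permutation fixed-point constraints was proved sound for models carried by strong nominal sets by Caires-Santos, Fern\'andez and Nantes-Sobrinho, who left completeness open. In this paper, we show that their calculus is incomplete, and that three further rules make it sound and complete for the strong models of every theory. For first-order theories, the original calculus derives all strongly valid equalities exactly when the theory is rigid. For commutativity, no set of strongly valid axioms with a bounded number of atoms per axiom can replace the new rules. Finally, we classify the theories given by associativity and commutativity axioms. Strong validity is decidable in polynomial time if no symbol has both properties. Otherwise it is PSPACE-complete, already for ground equations.
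\end{abstract}

\section{Introduction}

Nominal algebra~\cite{GM} is an equational logic for languages with binders. It is built on nominal terms~\cite{UPG} and interpreted in nominal sets~\cite{Pitts}. Its side conditions are usually freshness constraints. In the presence of commutative operators it is useful to work instead with fixed-point constraints $\pi\fix t$, which say that the permutation $\pi$ leaves $t$ unchanged~\cite{AFN}.

Caires-Santos, Fern\'andez and Nantes-Sobrinho~\cite{CFN} studied the resulting calculus, which we call $\F$. They found that it is unsound for arbitrary nominal sets. Their main theorem~\cite[Theorem~4.1]{CFN} says that it is sound for \emph{strong} nominal sets~\cite{Tz}, in which a permutation that fixes an element must fix each atom of its support. Completeness was left for future work.

Subsequent work changed the calculus to fit the class of all nominal sets. Using constraints under the ``new'' quantifier, sound and complete systems were obtained for commutativity in~\cite{CFN2} and for arbitrary equational theories by Caires-Santos, Fern\'andez, Gabbay and Nantes-Sobrinho~\cite{CFGN}. Completeness for all nominal models does not settle the question for strong models, because these satisfy more equations. For instance, if $+$ is commutative, every strong model satisfies $a+b=c+d$ for distinct atoms $a,b,c,d$. No calculus that is sound for all nominal models derives this equation.

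Here we determine what the strong models of a theory validate. The contributions are the following.
\begin{enumerate}
\item An extension $\F^+$ of $\F$ that is sound and complete for the strong models of every theory, for both equality and fixed-point judgements (Theorem~\ref{thm:main}).
\item A proof that, for commutativity with or without associativity, the new rules cannot be traded for strongly valid axioms with a bounded number of atoms each (Theorem~\ref{thm:bounded}).
\item A characterisation of the first-order theories for which $\F$ itself is complete (Theorem~\ref{thm:rigid}). For these theories it also answers the question, raised in~\cite[Section~4.1]{CFN}, of when the ground term algebra is strong.
\item A dichotomy for theories given by associativity and commutativity axioms: strong validity is PSPACE-complete if some symbol has both properties, and is in polynomial time otherwise (Theorem~\ref{thm:complexity}).
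\end{enumerate}
The first result uses a term model, in the tradition of Birkhoff and of~\cite{GM}. The lower bound in the last result needs most of the work. It shows how far apart the two semantics are, since the same ground equations can be checked in polynomial time over all nominal models.

\paragraph*{Organisation.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sem} recalls the semantics and shows how completeness fails. Section~\ref{sec:rules} recovers it by adding rules, and Section~\ref{sec:rigid} by restricting the theory. Section~\ref{sec:complexity} treats complexity. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and conclude.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Syntax.} We follow~\cite{CFN}. There are countably infinite sets $\A$ of atoms $a,b,c,\ldots$ and $\V$ of variables $X,Y,\ldots$, and a finite signature $\Sigma$. A \emph{permutation} is a bijection $\pi$ of $\A$ for which $\dom(\pi)=\{a\mid\pi(a)\neq a\}$ is finite. We write $(a\ b)$ for a swapping and $\pi^\rho$ for $\rho\pi\rho^{-1}$. Terms are given by
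\[ t,u::= a\mid \pi\cdot X\mid [a]t\mid \tf f(t_1,\ldots,t_n). \]
Permutations act on all atoms of a term, including abstracted ones, and $\pi\cdot(\rho\cdot X)=(\pi\rho)\cdot X$. Substitutions $\sigma$ may capture atoms, and $(\pi\cdot X)\sigma=\pi\cdot(X\sigma)$. A term is \emph{ground} if it has no variables. It is \emph{first-order} if it consists only of term-formers and variables with the identity permutation. An expression is \emph{over} $B\subseteq\A$ if all its atoms, including those moved by its permutations, lie in $B$.

\paragraph*{Constraints, Judgements and Theories.} A \emph{context} $\Upsilon$ is a finite set of constraints $\gamma\fix X$. We put
\[ D_\Upsilon(X)=\bigcup\{\dom(\gamma)\mid \gamma\fix X\in\Upsilon\}, \]
and write $\gamma\fix W$ for $\{\gamma\fix X\mid X\in W\}$. Judgements have the forms $\Upsilon\vdash\pi\fix t$ and $\Upsilon\vdash t=u$. A \emph{theory} $\T=(\Sigma,Ax)$ has a possibly infinite set of equality judgements as axioms. It is \emph{first-order} if its axioms have empty contexts and first-order terms. It is an \emph{A/C theory} if each axiom is the associativity or the commutativity of a binary symbol. Figure~\ref{fig:F} shows the calculus $\F$ of~\cite{CFN}. We write $\vdash_\T$ for derivability in $\F$.

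\begin{figure}[t]
\hrule\small
\begin{gather*}
\frac{\pi(a)=a}{\Upsilon\vdash\pi\fix a}\,(\fix\mathbf a)\qquad
\frac{\Upsilon\vdash\pi\fix t_1\ \cdots\ \Upsilon\vdash\pi\fix t_n}{\Upsilon\vdash\pi\fix\tf f(t_1,\ldots,t_n)}\,(\fix\tf f)\qquad
\frac{\dom(\pi^{\rho^{-1}})\subseteq D_\Upsilon(X)}{\Upsilon\vdash\pi\fix\rho\cdot X}\,(\fix\mathbf{var})\\[1ex]
\frac{\Upsilon,(c_1\ c_2)\fix\var(t)\vdash\pi\fix(a\ c_1)\cdot t}{\Upsilon\vdash\pi\fix[a]t}\,(\fix\mathbf{abs})\qquad
\frac{\Upsilon,\pi\fix X\vdash t=u\quad\dom(\pi)\subseteq D_\Upsilon(X)}{\Upsilon\vdash t=u}\,(\mathbf{fr})\\[1ex]
\frac{(\Psi\vdash t=u)\in Ax\qquad\Upsilon\vdash\gamma^\pi\fix\pi\cdot X\sigma\ \text{ for all }\gamma\fix X\in\Psi}{\Upsilon\vdash\pi\cdot t\sigma=\pi\cdot u\sigma}\,(\mathbf{ax})\\[1ex]
\frac{\Upsilon,(c_1\ c_2)\fix\var(t)\vdash(a\ c_1)\fix t\qquad\Upsilon,(d_1\ d_2)\fix\var(t)\vdash(b\ d_1)\fix t}{\Upsilon\vdash(a\ b)\cdot t=t}\,(\mathbf{perm})
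\end{gather*}
\hrule
\caption{The calculus $\F$. It also has reflexivity, symmetry, transitivity, and congruence for abstractions and term-formers. The atoms $c_1,c_2,d_1,d_2$ are distinct and do not occur in $\Upsilon,\pi,t,a,b$.}\label{fig:F}
\end{figure}

\subsection{Nominal Sets}

We use the following standard material~\cite{Pitts}. In a set with a permutation action, $B\subseteq\A$ \emph{supports} $x$ if every permutation fixing $B$ pointwise fixes $x$. In a \emph{nominal set} each element has a finite support, and hence a least one, $\supp(x)$. Atoms outside $\supp(x)$ are \emph{fresh} for $x$. We have $\supp(\pi\cdot x)=\pi(\supp(x))$. Equivariant maps do not enlarge supports, and the support of a finite set is the union of the supports of its elements. A nominal set is \emph{strong} if, for all $\pi$ and $x$,
\begin{equation}\label{eq:strong}
\pi\cdot x=x\iff\dom(\pi)\cap\supp(x)=\emptyset .
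\end{equation}

The nominal set $[\A]M$ consists of the abstractions $\langle a\rangle x$ with $x\in M$. Here $\langle a\rangle x=\langle a\rangle y$ iff $x=y$. For $a\ne b$, we have $\langle a\rangle x=\langle b\rangle y$ iff $a$ is fresh for $y$ and $x=(a\ b)\cdot y$. Moreover $\supp(\langle a\rangle x)=\supp(x)\setminus\{a\}$. If $M$ is strong, so is $[\A]M$: an element fixed by $\pi$ can be written $\langle a\rangle x$ with $a\notin\dom(\pi)$, and then $\pi$ fixes $x$.

\section{Semantics}\label{sec:sem}

\subsection{Strong Nominal $\Sigma$-algebras}

\begin{definition}[Algebras and Models~\cite{CFN}]
A \emph{$\Sigma$-algebra} is a nominal set $M$ with equivariant maps $\tf{atom}:\A\to M$, $\tf{abs}:\A\times M\to M$ and $f:M^n\to M$ for each $n$-ary $\tf f\in\Sigma$, such that $a$ is always fresh for $\tf{abs}(a,x)$. It is \emph{strong} if $M$ is. A valuation $\varsigma:\V\to M$ extends to an interpretation $\Int t_\varsigma$ using these maps and $\Int{\pi\cdot X}_\varsigma=\pi\cdot\varsigma(X)$.

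Under $\varsigma$, the constraint $\pi\fix t$ holds if $\pi\cdot\Int t_\varsigma=\Int t_\varsigma$, and $t=u$ holds if $\Int t_\varsigma=\Int u_\varsigma$. A judgement is \emph{valid} in the algebra if its conclusion holds under every valuation under which its context holds. A \emph{model} of $\T$ validates all its axioms. We write $\vDash^s_\T$ for \emph{strong validity}, that is, validity in all strong models of $\T$.
\end{definition}

Induction on $t$ gives $\Int{\pi\cdot t}_\varsigma=\pi\cdot\Int t_\varsigma$. It also shows that $\Int{t\sigma}_\varsigma$ is the value of $t$ under $X\mapsto\Int{X\sigma}_\varsigma$.

\begin{lemma}\label{lem:fresh}
Let $B,C\subseteq\A$ be finite and disjoint, and let $W\subseteq\V$ be finite. For each valuation $\varsigma$ there is a valuation $\varsigma'$ such that the atoms of $C$ are fresh for $\varsigma'(X)$ for all $X\in W$, the same constraints over $B$ hold under $\varsigma$ and $\varsigma'$, and $B\cap\supp(\varsigma(X))=B\cap\supp(\varsigma'(X))$ for all $X$.
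\end{lemma}
\begin{proof}
Choose $\tau$ fixing $B$ pointwise and moving the supports of the $\varsigma(X)$, $X\in W$, away from $C$. Put $\varsigma'(X)=\tau\cdot\varsigma(X)$. Since $\tau$ commutes with permutations over $B$, we have $\Int t_{\varsigma'}=\tau\cdot\Int t_\varsigma$ for all $t$ over $B$. The claims follow.
\end{proof}

\subsection{Profiles}

We describe derivability by recording the atoms on which each variable may depend. This device is borrowed from permissive nominal terms~\cite{DGM}.

A \emph{profile} $P$ assigns a set of atoms $P(X)$ to each variable. It is \emph{finite} if each $P(X)$ is finite. A valuation \emph{respects} $P$ if $\supp(\varsigma(X))\subseteq P(X)$ for all $X$. A context $\Upsilon$ and a finite set $B$ give the profiles
\[ P_\Upsilon(X)=\A\setminus D_\Upsilon(X),\qquad P^B_\Upsilon(X)=B\setminus D_\Upsilon(X). \]
If $\varsigma$ respects $P_\Upsilon$ then $\Upsilon$ holds under $\varsigma$. In a strong algebra the converse is true too. Define the possibly free atoms of a term by
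\begin{align*}
\fa_P(a)&=\{a\},&\fa_P(\pi\cdot X)&=\pi(P(X)),\\
\fa_P([a]t)&=\fa_P(t)\setminus\{a\},&\fa_P(\tf f(t_1,\ldots,t_n))&=\textstyle\bigcup_i\fa_P(t_i).
\end{align*}
Then $\fa_P(\pi\cdot t)=\pi(\fa_P(t))$, and $\supp(\Int t_\varsigma)\subseteq\fa_P(t)$ whenever $\varsigma$ respects $P$.

\begin{definition}
Given $\T$, let $\approx_P$ be the least congruence on terms satisfying (P) and (A) below. Let $\approx^s_P$ be the least one satisfying (P), (A) and (S).
\begin{itemize}
\item[(P)] $(a\ b)\cdot t\approx t$ if $a,b\notin\fa_P(t)$.
\item[(A)] $\pi\cdot t\sigma\approx\pi\cdot u\sigma$ if $(\Psi\vdash t=u)\in Ax$ and $D_\Psi(X)\cap\fa_P(X\sigma)=\emptyset$ for all $X$.
\item[(S)] If $\pi\cdot t\approx t$ and $\dom(\rho)\subseteq\dom(\pi)$, then $\rho\cdot t\approx t$.
\end{itemize}
\end{definition}
Applying a permutation to an instance of one of these clauses gives another instance. Hence both relations are equivariant.

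\begin{lemma}\label{lem:profile}
Let $P=P_\Upsilon$.
\begin{enumerate}
\item $\Upsilon\vdash_\T\pi\fix t$ iff $\dom(\pi)\cap\fa_P(t)=\emptyset$.
\item $\Upsilon\vdash_\T t=u$ iff $t\approx_P u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, use induction on the size of $t$. Atoms and applications are immediate. For suspensions use $\dom(\pi^{\rho^{-1}})=\rho^{-1}(\dom(\pi))$. In $(\fix\mathbf{abs})$, the added constraints remove exactly $c_1,c_2$ from $\fa_P(t)$. The premise therefore says that $\dom(\pi)$ avoids $(a\ c_1)(\fa_P(t)\setminus\{c_1,c_2\})$. This set agrees with $\fa_P([a]t)$ outside $\{c_1,c_2\}$, and $\pi$ moves neither $c_1$ nor $c_2$.

By the first item, the premises of $(\mathbf{perm})$ and $(\mathbf{ax})$ are exactly the side conditions of (P) and (A). Rule $(\mathbf{fr})$ does not change the profile. This proves the second item.
\end{proof}

Say that $\Upsilon\vdash t=u$ is \emph{weakly valid} in an algebra if $t=u$ holds under all valuations respecting $P_\Upsilon$. Valid judgements are weakly valid.

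\begin{lemma}\label{lem:weak}
In any $\Sigma$-algebra in which the axioms of $\T$ are weakly valid, every equality judgement derivable in $\F$ is weakly valid.
\end{lemma}
\begin{proof}
Let $\varsigma$ respect $P_\Upsilon$. Instances of (P) hold because $\supp(\Int t_\varsigma)\subseteq\fa_{P_\Upsilon}(t)$. For the same reason, in an instance of (A) the valuation $X\mapsto\Int{X\sigma}_\varsigma$ respects $P_\Psi$, so the instance holds. The remaining equality rules clearly preserve weak validity.
\end{proof}

\subsection{Counter-Examples: Completeness Failure}\label{sec:failure}

The calculus $\F$ is incomplete for three different reasons.

\paragraph*{Symmetric terms.} Let $+$ be commutative. The swapping $(a\ b)$ fixes the value of $a+b$. In a strong model this value therefore has empty support, so $\vDash^s_\T a+b=c+d$ for distinct atoms $a,b,c,d$. The equation fails in the model of finite sets of atoms, with singletons as atoms, union as $+$, and deletion as abstraction. By Lemma~\ref{lem:weak} it is not derivable.

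\paragraph*{Missing fresh atoms.} Take the single axiom $(a\ b)\fix X\vdash\tf f(X)=X$. By Lemma~\ref{lem:fresh}, $\vdash\tf f(X)=X$ is valid in every model. In the empty context no instance of (P) or (A) relates $X$ to a different term, so this judgement is not derivable.

\paragraph*{Erased atoms.} With the axiom $\vdash X*0=0$, the judgement $\vdash(a\ b)\fix a*0$ is valid. By Lemma~\ref{lem:profile} it is not derivable.

\section{Recovering Completeness: More Powerful Rules}\label{sec:rules}

We add one rule for each failure.

\begin{definition}[The Calculus $\F^+$]
The calculus $\F^+$, with derivability $\vdash^+_\T$, extends $\F$ by
\begin{gather*}
\frac{\Upsilon\vdash\pi\cdot t=t\qquad\dom(\rho)\subseteq\dom(\pi)}{\Upsilon\vdash\rho\cdot t=t}\,(\mathbf{str})\\[1ex]
\frac{\Upsilon,(c\ d)\fix W\vdash t=u}{\Upsilon\vdash t=u}\,(\mathbf{new})\qquad
\frac{\Upsilon\vdash\pi\cdot t=t}{\Upsilon\vdash\pi\fix t}\,(\mathbf{fix})
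\end{gather*}
In $(\mathbf{new})$, $W$ is a finite set of variables and $c,d$ do not occur in $\Upsilon,t,u$.
\end{definition}
Rule $(\mathbf{new})$ is the fixed-point form of the fresh-atom rule of Gabbay and Mathijssen~\cite{GM}. Rule $(\mathbf{str})$ is the one specific to strong models.

\begin{lemma}\label{lem:termmodel}
For every theory $\T$ and finite profile $P$, the terms modulo $\approx^s_P$ form a strong model of $\T$.
\end{lemma}
\begin{proof}
Write $\bar t$ for the class of $t$. A permutation fixing the finite set $\fa_P(t)$ pointwise is a product of swappings of atoms outside that set. By (P), $\fa_P(t)$ supports $\bar t$. Hence the quotient is a nominal set, and the term constructors make it a $\Sigma$-algebra.

Suppose $\pi\cdot\bar t=\bar t$ and $a\in\dom(\pi)$. Choose distinct $c,d$ outside $\dom(\pi)\cup\fa_P(t)$. Then $\pi\circ(c\ d)$ fixes $\bar t$ and moves both $a$ and $c$. By (S), $(a\ c)$ fixes $\bar t$. Since $c$ is fresh for $\bar t$, so is $a$. Thus the algebra is strong.

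Let $\Psi\vdash t=u$ be an axiom, and let $\Psi$ hold under $\varsigma$. By~\eqref{eq:strong}, $D_\Psi(X)$ is disjoint from $\supp(\varsigma(X))$. For each variable $X$ of the axiom, take a representative $s$ of $\varsigma(X)$. Choose $\tau$ fixing $\supp(\varsigma(X))$ pointwise and moving the rest of $\fa_P(s)$ away from $D_\Psi(X)$. Then $X\sigma:=\tau\cdot s$ also represents $\varsigma(X)$, and $\sigma$ meets the side condition of (A). Therefore $\Int t_\varsigma=\overline{t\sigma}=\overline{u\sigma}=\Int u_\varsigma$.
\end{proof}

\begin{theorem}[Soundness and Completeness for strong $\Sigma$-algebras]\label{thm:main}
Let $\T$ be any theory.
\begin{enumerate}
\item $\Upsilon\vdash^+_\T\pi\fix t$ iff $\Upsilon\vDash^s_\T\pi\fix t$.
\item $\Upsilon\vdash^+_\T t=u$ iff $\Upsilon\vDash^s_\T t=u$.
\end{enumerate}
If $\Upsilon,t,u$ are over the finite set $B$ and $P=P^B_\Upsilon$, the conditions in the second item are also equivalent to $t\approx^s_Pu$.
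\end{theorem}
\begin{proof}
\emph{Soundness.} As old and new rules can be interleaved, we check that each rule preserves validity in a fixed strong model. For $(\fix\mathbf{var})$, $(\mathbf{fr})$ and $(\mathbf{str})$ this follows from~\eqref{eq:strong}. For $(\mathbf{new})$ it follows from Lemma~\ref{lem:fresh}.

By the same lemma, in $(\mathbf{perm})$ and $(\fix\mathbf{abs})$ we may assume that the new atoms are fresh for the values of the variables of $t$. The extended contexts then hold, and the new atoms are fresh for $x=\Int t_\varsigma$. The premises of $(\mathbf{perm})$ make $a$ and $b$ fresh for $x$, so $(a\ b)$ fixes $x$. In $(\fix\mathbf{abs})$ we have $\tf{abs}(a,x)=\tf{abs}(c_1,(a\ c_1)\cdot x)$, and $\pi$ fixes both arguments on the right. The premises of $(\mathbf{ax})$ say that $\Psi$ holds under $X\mapsto\Int{X\sigma}_\varsigma$, so the axiom applies. The other rules are immediate.

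\emph{Completeness.} Suppose $\Upsilon\vDash^s_\T t=u$. In the model of Lemma~\ref{lem:termmodel} for $P=P^B_\Upsilon$, the valuation $X\mapsto\bar X$ respects $P$, so $\Upsilon$ holds. Hence $t\approx^s_Pu$.

Now suppose $t\approx^s_Pu$. The side conditions in a derivation of this fact follow from finitely many statements $b\notin P(X)$. In each of them, $b\in D_\Upsilon(X)$ or $b\notin B$. Let $W$ contain the variables concerned, and let the distinct atoms $c_1,d_1,\ldots,c_q,d_q\notin B$ include all the atoms concerned outside $B$. Put
\[ \Upsilon'=\Upsilon,\ (c_1\ d_1)\fix W,\ \ldots,\ (c_q\ d_q)\fix W. \]
The same derivation works for the profile $P_{\Upsilon'}$. By Lemma~\ref{lem:profile} its instances of (P) and (A) are derivable in context $\Upsilon'$, and (S) is rule $(\mathbf{str})$. So $\Upsilon'\vdash^+_\T t=u$, and $q$ applications of $(\mathbf{new})$ give $\Upsilon\vdash^+_\T t=u$.

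Finally, $\Upsilon\vDash^s_\T\pi\fix t$ means $\Upsilon\vDash^s_\T\pi\cdot t=t$. Derive this equality and apply $(\mathbf{fix})$.
\end{proof}

\subsection{Axioms Are Not Enough}\label{sec:tokens}

One might hope to avoid $(\mathbf{str})$ by adding a few axioms such as $\vdash a+b=c+d$. We show that this is impossible. The construction will be used again in Section~\ref{sec:hard}.

Let $\T$ be an A/C theory with a commutative symbol $+$, which may also be associative. Fix $k\geq1$. A \emph{token} is a word of $k$ distinct atoms. We represent a token $x$ by a ground term $\code x$, using an atom $z$ not in $x$:
\[ \code a=[z]a,\qquad\code{aw}=[z](a+\code w). \]
In any algebra the value of $\code x$ is independent of $z$ and equivariant in $x$.

\begin{lemma}\label{lem:AN}
Let $N$ be a nominal set with an equivariant, associative and commutative addition and an absorbing element $\bot$. Let $g$ be an equivariant map from tokens to $N$. There is a model $\nalg A(N)$ of $\T$ extending $(N,+)$ in which $\code x$ has value $g(x)$. It is strong if $N$ is.
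\end{lemma}
\begin{proof}
An absorbing element is unique, so $\bot$ has empty support. Add to $N$ the nonempty words $w$ of at most $k$ distinct atoms, and a copy $w^\circ$ of each such word shorter than $k$. Interpret an atom by the corresponding one-letter word. For $z$ not in $w$, let $\tf{abs}(z,w)$ be $w^\circ$ if $|w|<k$ and $g(w)$ if $|w|=k$. For $a$ not in $w$, let $a+w^\circ=w^\circ+a=aw$. Keep the addition of $N$, and let all other values of all operations be $\bot$.

A sum of three elements that are not all in $N$ equals $\bot$ under either bracketing. So $+$ is associative and commutative. The other binary symbols are constant, so they have both properties too. The remaining claims are immediate.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $\T$ be an A/C theory with a commutative symbol, and let $k\geq1$. Let $\T'$ extend $\T$ by any set of axioms that are strongly valid in $\T$ and mention at most $k$ atoms each. Then some ground equation that is strongly valid in $\T$ cannot be derived from $\T'$ in $\F$, even with $(\mathbf{new})$.
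\end{theorem}
\begin{proof}
Let $N$ consist of $\bot$, the tokens of length $k$, and the unordered pairs of tokens with disjoint sets of atoms. The sum of two disjoint tokens is their pair, and every other sum is $\bot$. Let $\nalg A=\nalg A(N)$, with $g$ the inclusion. For pairwise disjoint tokens, the equation
\[ \code x+\code y=\code{x'}+\code{y'} \]
fails in $\nalg A$. It is strongly valid, because the permutation exchanging $x$ and $y$ fixes the value of the left side and forces its support to be empty. Rule $(\mathbf{new})$ preserves weak validity by Lemma~\ref{lem:fresh}. As in Lemma~\ref{lem:weak}, it therefore suffices to show that each added axiom is weakly valid in $\nalg A$.

Let $\Psi\vdash t=u$ be such an axiom, over $B$ with $|B|\leq k$, and let $\varsigma$ respect $P_\Psi$. Let $E$ be the finite set of atoms outside $B$ in the supports of the values of its variables. We treat $E$ as a set of constants: only permutations of $\A\setminus E$ act, and $\tf{atom}$ and $\tf{abs}$ are restricted to $\A\setminus E$.

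Now identify with $\bot$ every element whose support in $\nalg A$ has more than $k$ atoms outside $E$. This is a congruence. Indeed, $\bot$ is absorbing for all operations, and any other result has a support containing those of its arguments from the carrier. The quotient is strong. The only possible obstruction is a permutation exchanging the two tokens of a pair, but this moves $2k$ atoms outside $E$, so that pair has been identified with $\bot$.

Transport the quotient along a bijection $\A\to\A\setminus E$ that fixes $B$ pointwise. We obtain a strong model of $\T$. In it $\Psi$ holds under the image of $\varsigma$, so $t=u$ holds too. In $\nalg A$, both $\Int t_\varsigma$ and $\Int u_\varsigma$ are supported by $B\cup E$, and the quotient map is injective on such elements. Hence $\Int t_\varsigma=\Int u_\varsigma$.
\end{proof}

\section{Recovering Completeness: Rigid Theories}\label{sec:rigid}

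We now keep the calculus $\F$ and ask for which first-order theories it is complete. Throughout this section $\T$ is first-order. We write $=_\T$ for equality in ordinary equational logic, and $\Fr(G)$ for the ordinary free $\T$-algebra on a set $G$. An inclusion of nonempty sets has a retraction, so it induces an embedding of free algebras.

A variable or generator $g$ is \emph{essential} in a first-order term $t$ if $t\neq_\T t[g\mapsto g']$ for a new $g'$. This depends only on the class of $t$. Inessential generators can be replaced by arbitrary terms without changing the class.

\begin{definition}[Rigid Theory]
$\T$ is \emph{rigid} if, whenever $t=_\T t\theta$ for a first-order term $t$ and a finite permutation $\theta$ of $\V$, the permutation $\theta$ fixes every essential variable of $t$. It is \emph{regular} if both sides of each axiom have the same variables.
\end{definition}
This extends a notion of Szawiel and Zawadowski~\cite{SZ}, who defined rigidity for theories with linear and regular axioms.

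\begin{lemma}\label{lem:free}
Let $G$ be a nonempty nominal set. The support of $x\in\Fr(G)$ is the union of the supports of its essential generators. If $\T$ is rigid and $G$ is strong, then $\Fr(G)$ is strong.
\end{lemma}
\begin{proof}
The finite set of essential generators depends equivariantly on $x$, which gives one inclusion. For the other, adjoin a generator with empty support and substitute it for the inessential generators.

Suppose $\pi\cdot x=x$. As $\pi$ has finite order, the generators in a term for $x$ lie in a finite set permuted by $\pi$. By rigidity $\pi$ fixes each essential generator. Since $G$ is strong, $\pi$ fixes their supports pointwise.
\end{proof}

For a finite profile $P$, define an increasing sequence of nominal sets by
\[ G_0=\A\sqcup\{(X,\iota)\mid\iota:P(X)\to\A\text{ injective}\},\qquad G_{n+1}=G_0\sqcup[\A]\Fr(G_n). \]
Its union satisfies $G=G_0\sqcup[\A]\Fr(G)$. Thus $\nalg M_P=\Fr(G)$ is a model of $\T$, with atoms and abstractions interpreted by the corresponding generators. If $\T$ is rigid, each $\Fr(G_n)$ is strong by induction and Lemma~\ref{lem:free}, and hence so is $\nalg M_P$. We evaluate terms in $\nalg M_P$ by sending $X$ to $(X,\iota)$, with $\iota$ the inclusion. This valuation respects $P$.

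\begin{lemma}\label{lem:normal}
Let $\Upsilon,t,u$ be over a finite nonempty set $B$, and let $P=P^B_\Upsilon$. If $\Int t=\Int u$ in $\nalg M_P$, then $\Upsilon\vdash_\T t=u$.
\end{lemma}
\begin{proof}
Write $\approx$ for $\approx_{P_\Upsilon}$. All terms named below are over $B$, and for such terms $\fa_P(t)=B\cap\fa_{P_\Upsilon}(t)$. Call atoms, suspensions and abstractions \emph{aliens}. An alien $s$ denotes a generator $g(s)\in G$. We prove the following by induction on the nesting depth of abstractions.
\begin{enumerate}
\item[(a)] Each alien $s$ is equivalent to some $s'$ with $\fa_P(s')\subseteq\supp(g(s))$.
\item[(b)] Aliens denoting the same generator are equivalent.
\item[(c)] Terms with the same value are equivalent.
\item[(d)] Each term $t$ is equivalent to some $t'$ with $\fa_P(t')\subseteq\supp(\Int t)$.
\end{enumerate}
For (a), keep atoms and suspensions, and apply (d) to the body of an abstraction.

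In (b), atoms are trivial. If $\pi\cdot X$ and $\rho\cdot X$ denote the same generator, then $\dom(\rho^{-1}\pi)\subseteq B\setminus P(X)=D_\Upsilon(X)$, and we use (P) and equivariance. For abstractions of the same atom, apply (c) to the bodies. For $[a]s$ and $[b]r$ with $a\neq b$, the atom $a$ is fresh for $\Int r$ and $\Int s=\Int{(a\ b)\cdot r}$. By (d), $r\approx r'$ with $a\notin\fa_P(r')$. Since $a\in B$, also $a\notin\fa_{P_\Upsilon}(r')$. Using (P), equivariance and (c),
\[ [b]r\approx[b]r'\approx(a\ b)\cdot[b]r'\approx(a\ b)\cdot[b]r=[a]\,(a\ b)\cdot r\approx[a]s. \]

For (c), replace the maximal alien subterms of $t$ and $u$ by their generators. This gives first-order terms $t_0=_\T u_0$ over $G$. Let $\eta$ choose one of these aliens for each generator that occurs. By (b), $t\approx t_0\eta$ and $u\approx u_0\eta$. Instantiating an equational proof of $t_0=_\T u_0$ gives $t_0\eta\approx u_0\eta$.

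For (d), start from $t\approx t_0\eta$. Replace the images of inessential generators by $[a]a$, with $a\in B$, and those of essential generators by the terms from (a). Lemma~\ref{lem:free} gives the required inclusion.

The result follows from (c) and Lemma~\ref{lem:profile}.
\end{proof}

\begin{theorem}[Completeness of the original calculus]\label{thm:rigid}
For a first-order theory $\T$, the following are equivalent.
\begin{enumerate}
\item $\Upsilon\vDash^s_\T t=u$ implies $\Upsilon\vdash_\T t=u$, for all $\Upsilon,t,u$.
\item The same implication holds for ground terms in the empty context.
\item The ground terms modulo provable equality in $\F$ form a strong nominal set.
\item $\T$ is rigid.
\end{enumerate}
Moreover, $\F$ is complete for both forms of judgement iff $\T$ is rigid and regular.
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Assume (2), and let $\vdash_\T\pi\cdot t=t$ with $t$ ground and $a\in\dom(\pi)$. By soundness, $a$ is fresh for the value of $t$ in every strong model. For a new atom $c$, the equation $(a\ c)\cdot t=t$ is thus strongly valid, and hence derivable. So $a$ is fresh for the class of $t$, which proves (3).

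Assume (3), and let $t=_\T t\theta$. Rename the variables of $t$ and $\theta$ to distinct atoms. We obtain a ground term $s$ and a permutation $\pi$ with $\vdash_\T\pi\cdot s=s$. If $\pi$ moves $a$, then (3) gives $\vdash_\T(a\ c)\cdot s=s$ for a new $c$. By Lemma~\ref{lem:weak} this equation holds in any $\nalg M_P$, where atoms are free generators. So the variable renamed to $a$ is inessential, which proves (4).

Assume (4). Then $\nalg M_P$, for $P$ as in Lemma~\ref{lem:normal}, is a strong model in which $\Upsilon$ holds under the chosen valuation. That lemma gives (1).

If $\T$ is also regular, every generator occurring in a term is essential. By Lemma~\ref{lem:free} and induction, $\supp(\Int t)=\fa_P(t)$ in $\nalg M_P$. So if $\Upsilon\vdash\pi\fix t$ is over $B$ and strongly valid, $\dom(\pi)$ avoids $\fa_P(t)=B\cap\fa_{P_\Upsilon}(t)$. The judgement is then derivable by Lemma~\ref{lem:profile}. Conversely, suppose $X$ occurs in one side $t$ of an axiom but not in the other. Let $\sigma$ send $X$ to $a$ and the other variables of the axiom to $[a]a$. Then $\vdash(a\ b)\fix t\sigma$ is valid but not derivable.
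\end{proof}

\begin{example}[Rigid Theories]
Every theory presented by a confluent and terminating rewrite system is rigid. If $t=_\T t\theta$, then $\theta$ leaves the normal form of $t$ unchanged, and that normal form contains all essential variables. This covers monoids, groups, and the distributivity axiom $X*(Y+Z)=X*Y+X*Z$, which the criterion of~\cite[Definition~4.2]{CFN} excludes.
\end{example}

\begin{remark}
Theorem~4.5 of~\cite{CFN} states that ``strong axioms'' give a strong ground term algebra. With idempotency counted as strong, as in~\cite[Example~4.3]{CFN}, that statement needs correction. Consider
\[ \tf g(X,X)=X,\qquad\tf h(\tf g(\tf p(X,Y),\tf p(Z,W)))=\tf h(\tf p(Y,Z)). \]
The second axiom is linear and keeps the order of variables, so it is strong too. Together they give $\tf h(\tf p(X,Y))=\tf h(\tf p(Y,X))$. They have a model on $\mathbb N$ in which $\tf p$ is a pairing bijection, $\tf h(\tf p(x,y))=x+y$, $\tf g(x,x)=x$, and $\tf g(\tf p(x,y),\tf p(z,w))=\tf p(y,z)$ for distinct arguments. So $X$ is essential in $\tf h(\tf p(X,Y))$, and the theory is not rigid.
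\end{remark}

In fact no decidable criterion can be exact.

\begin{corollary}
It is undecidable whether a finite first-order theory satisfies the four equivalent conditions of Theorem~\ref{thm:rigid}.
\end{corollary}
\begin{proof}
For finite sets of linear regular axioms, it is undecidable whether some linear term is provably equal to a nontrivial permutation of its own variables~\cite[Theorem~3.1]{BSZ}. Such a term violates rigidity, as all its variables are essential. Conversely, let $t=_\T t\theta$, where $\theta$ moves a variable of $t$. Give distinct labels to the variable occurrences of $t$, and carry them along a rewrite proof of this equation. This is possible because the axioms are linear and regular. The resulting permutation of labels is nontrivial, since $t\theta$ and $t$ are different terms.
\end{proof}

\section{Deciding Strong Validity}\label{sec:complexity}

The motivating theories for fixed-point constraints contain commutativity and are not rigid. We now determine the cost of their strong semantics.

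\begin{theorem}[Dichotomy]\label{thm:complexity}
Fix an A/C theory $\T$, and consider the problem of deciding whether a given judgement is strongly valid in $\T$.
\begin{enumerate}
\item If no symbol is both associative and commutative, the problem is in polynomial time.
\item Otherwise it is PSPACE-complete under polynomial-time reductions, even for ground equations in the empty context.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds}

Since $\pi\fix t$ means $\pi\cdot t=t$, it suffices to treat equalities. Let $B$ be the set of atoms of the input $\Upsilon\vdash t=u$. Put $P=P_\Upsilon^B$ and write $\approx$ for $\approx^s_P$. By Theorem~\ref{thm:main} we must decide $t\approx u$.

We identify suspensions $\pi\cdot X$ whose permutations agree on $P(X)$, as they are equivalent by (P). The \emph{size} of a term is its number of nodes, a suspension counting as one. The relation $\approx$ preserves size, and a term of size $n$ involves at most $q=n(|B|+1)$ atoms.

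\begin{lemma}\label{lem:pspace}
For every A/C theory, strong validity is in PSPACE.
\end{lemma}
\begin{proof}
On terms of size $n$, let $\simeq$ be the equivalence generated by three kinds of step: (P) at the root, (A) at the root, and replacing an immediate subterm by a $\approx$-equivalent one. It is equivariant and contained in $\approx$. Put
\[ \kappa(t)=\{a\mid\pi(a)=a\text{ for all $\pi$ with }\pi\cdot t\simeq t\}. \]
This is a set of atoms of $t$. The map $\kappa$ is equivariant and constant on $\simeq$-classes. We claim that
\begin{equation}\label{eq:onestep}
t\approx u\iff\rho\cdot t\simeq u\text{ for some $\rho$ fixing $\kappa(t)$ pointwise.}
\end{equation}
The quotient by $\approx$ is strong by Lemma~\ref{lem:termmodel}, so $\kappa(t)$ supports the $\approx$-class of $t$. This gives the implication from right to left. For the converse, the right side defines an equivalence containing $\simeq$. It is closed under (S): if $\rho\cdot t\simeq\pi\cdot t$ and $\rho$ fixes $\kappa(t)$ pointwise, then so does $\rho^{-1}\pi$, hence $\pi$, hence every permutation with domain inside $\dom(\pi)$. Induction on derivations now proves~\eqref{eq:onestep}.

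Fix a pool of $3q$ atoms containing those of $t$ and $u$. If $t\simeq u$, there is a path of steps from $t$ to $u$ inside the pool. Indeed, when the current term lies in the pool, we can apply to the rest of the path a permutation that fixes the current term and $u$ and moves the next term into the pool. So $\simeq$ is reachability in a graph whose vertices have polynomial size. Its edges can be tested with calls to $\approx$ on smaller terms.

By Savitch's algorithm~\cite{Sav}, reachability takes polynomial space apart from these calls. To compute $\kappa(t)$ and test~\eqref{eq:onestep}, it suffices to enumerate the injections of the atoms of $t$ into the pool. The recursion has depth at most $n$, so the total space is polynomial.
\end{proof}

The next proof uses the standard description of a strong nominal set as a disjoint union of sets of tuples of distinct atoms (see, e.g.,~\cite{MU}).

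\begin{lemma}\label{lem:ptime}
For an A/C theory in which no symbol has both properties, strong validity is in polynomial time.
\end{lemma}
\begin{proof}
A \emph{code} is a pair $(h,w)$ of an atom-free expression $h$, its \emph{shape}, and a word $w$ of distinct atoms. Permutations act on $w$, so codes form a strong nominal set. A tuple of codes $(h_i,w_i)$ is \emph{packed} into one code as follows. The shape records the $h_i$, the lengths of the $w_i$, and which positions of $w_1\cdots w_n$ carry equal atoms. The word lists the atoms of $w_1\cdots w_n$ in order of first occurrence. Packing is injective and equivariant.

We interpret the constructors on codes, tagging each resulting shape with the constructor used.
\begin{itemize}
\item An atom $a$ has the word $a$. A variable $X$ has shape $X$ and, as word, a fixed enumeration of $P(X)$.
\item Abstracting $a$ in $(h,w)$ deletes $a$ from $w$. The shape records $h$ and the position of $a$, if any.
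\item A free symbol packs its arguments. An associative symbol does the same, after replacing any argument tagged with that symbol by the tuple it packs.
\item For a commutative symbol applied to $x,y$, let $(h,w)$ and $(h',w')$ be the packings of $(x,y)$ and $(y,x)$. If $h\neq h'$, take the one with the lexicographically smaller shape. If $h=h'$, take shape $h$ and retain only the positions at which $w$ and $w'$ agree.
\end{itemize}
The codes of terms form a strong model, and $\Upsilon$ holds under the given valuation. So the two sides of a strongly valid equation have equal codes. Each node of a term adds polynomially many symbols to the shape, so codes are computable in polynomial time.

It remains to show, by induction on size, that terms with equal codes are $\approx$-equivalent. For atoms and suspensions this is clear. For free and associative symbols it follows from injectivity of packing. If $[a]s$ and $[b]r$ have equal codes, so do $(a\ c)\cdot s$ and $(b\ c)\cdot r$ for a new $c$, and we conclude by induction and (P).

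Let $t=t_1+t_2$ and $u=u_1+u_2$ have equal codes, with $+$ commutative. The shape of a packing determines the packed pair up to a permutation of atoms. It therefore determines which of the two cases applies and which positions are retained. If $h\neq h'$, use injectivity and commutativity.

If $h=h'$, take $\pi$ with $\pi\cdot w=w'$. It exchanges the codes of $t_1$ and $t_2$, so $\pi\cdot t\approx t$ by induction. Induction also shows that the atoms of $w$ support the class of $t$. Since the quotient by $\approx$ is strong, the retained atoms already support this class. Let $(h,v)$ be the packing for $(u_1,u_2)$, and take $\rho$ with $\rho\cdot w=v$. As the codes of $t$ and $u$ agree, $\rho$ fixes the retained atoms. By induction $\rho\cdot t_i\approx u_i$. Hence $t\approx\rho\cdot t\approx u$.
\end{proof}

\subsection{The Lower Bound}\label{sec:hard}

Let $+$ be associative and commutative. If a permutation rotates the summands of a sum, then in a strong model the atoms it moves can be renamed freely within that sum. We use one such sum for each variable of a Boolean formula, and let renaming change the variable's value. Sums that compete for a summand will enforce the clauses.

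\subsubsection{A Connectivity Problem}

Two solutions of a CNF formula are \emph{connected} if they are joined by a sequence of solutions that changes one variable at a time. Deciding whether two given solutions of a 3-CNF formula are connected is PSPACE-complete~\cite{GKMP}. We need a restricted version, in the spirit of the protected OR vertices of Hearn and Demaine~\cite{HD}. Call a CNF formula \emph{tidy} if:
\begin{itemize}
\item[(T1)] no clause mentions a variable twice, and no solution makes three literals of a clause true;
\item[(T2)] for each variable, one literal occurs at most twice and the other at most once;
\item[(T3)] two clauses that share a literal have no other variable in common;
\item[(T4)] some two variables have no clause in common.
\end{itemize}

\begin{lemma}\label{lem:tidy}
Deciding whether two solutions of a tidy formula are connected is PSPACE-hard.
\end{lemma}
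\begin{proof}
Take a 3-CNF formula $\chi$ and discard its tautological clauses. Write each clause as $\ell_0\vee\ell_1\vee\ell_2$, repeating a literal if needed. Replace it by the following clauses in six new variables:
\[ h_1\vee h_2,\qquad\neg h_i\vee y_i\vee y_i',\qquad\neg y_i\vee\neg y_i'\qquad(i=1,2). \]
We say that $y_i$ \emph{points at} $\ell_0$ and that $y'_i$ points at $\ell_i$. For each literal $\ell$ of $\chi$, list the variables pointing at it as $y^1,\ldots,y^q$. Add new variables $z_1,\ldots,z_q$ and the clauses
\[ \neg y^j\vee z_j\quad(j\leq q),\qquad\neg z_{j+1}\vee z_j\quad(j<q),\qquad\neg z_1\vee\ell. \]
By inspection the resulting formula $\psi$ is tidy. Each of its solutions restricts to a solution of $\chi$, so connected solutions have connected restrictions.

A \emph{lift} of a solution $\mu$ of $\chi$ is defined as follows. Each $z_j$ gets the value of its literal. For each clause of $\chi$, one pointer at a true literal is true, together with its $h_i$, and the other four new variables are false. Lifts are solutions of $\psi$.

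All lifts of $\mu$ are connected. To pass to a pointer with the other index $i$, switch on the new pointer and its $h$, then switch off the old $h$ and the old pointer. To pass between $y_i$ and $y_i'$, go through $y_{3-i}$.

If solutions $\mu,\nu$ differ in one variable, each clause has a literal true under both, as it is not tautological. Choose pointers at these literals. Switch off the $z$-chain of the literal becoming false, starting from its far end. Then flip the variable and switch on the opposite chain, starting from $z_1$. Thus solutions of $\chi$ are connected iff their lifts are.
\end{proof}

\subsubsection{Lines of Tokens}

Fix a tidy formula with variables $r=1,\ldots,m$. Name the literals of $r$ as $r^0$ and $r^1$, so that $r^0$ occurs at most twice and $r^1$ at most once. Let $i_r,j_r$ be the clauses containing $r^0$ and let $l_r$ be the clause containing $r^1$. Use a new dummy index for each missing occurrence. Number the clauses and dummy indices $1,\ldots,n$, and put $I_r=\{i_r,j_r,l_r\}$. These three indices are distinct, and by (T3),
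\begin{equation}\label{eq:pair}
\{i_r,j_r\}\subseteq I_s\ \Longrightarrow\ r=s.
\end{equation}

Take the least prime $p>\max(n+1,2m)$, and let $e_1,\ldots,e_n$ be the standard basis of $\Z_p^n$. Let $J$ be disjoint from $I_r$ and be empty, a singleton, or some $I_s$. For each such pair $(r,J)$ define a linear form by
\[ \phi_{r,J}(e_i)=\begin{cases}0&i\in I_r,\\ n+1&i\in J,\\ i&\text{otherwise.}\end{cases} \]
Let $\Phi$ be the family of these forms, and put $\hat v=(\phi(v))_{\phi\in\Phi}$. Define
\[ \delta_r=\hat e_{j_r}-\hat e_{i_r},\qquad C_r=\{\phi\in\Phi\mid\delta_r(\phi)=0\}. \]
The forms have two properties.
\begin{itemize}
\item[(G1)] By~\eqref{eq:pair}, $\phi_{s,J}\in C_r$ iff $s=r$ or $J=I_r$. So each form in $C_r$ is constant on $\{e_i\mid i\in I_r\}$. Also $\phi_{r,\emptyset}\in C_r\setminus C_s$ for $s\neq r$, so the $\delta_r$ are nonzero and pairwise non-proportional.
\item[(G2)] For $i\notin I_r$ we have $(\phi_{r,\{i\}}-\phi_{r,\emptyset})(v)=(n+1-i)v_i$. So if $\phi_{r,J}(v)=0$ for all $J$, then $v$ vanishes outside $I_r$. By (T4), $v\mapsto\hat v$ is injective.
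\end{itemize}

We use tokens of length $k=p|\Phi|$, viewed as injections $x:\Phi\times\Z_p\to\A$. We call $x(\phi,-)$ the \emph{block} $\phi$ of $x$. A vector $d\in\Z_p^\Phi$ rotates the blocks:
\[ (x\oplus d)(\phi,i)=x(\phi,i+d(\phi)). \]
This action is free and commutes with permutations of atoms. Two tokens are \emph{twisted} if some block of one is a nontrivial rotation of the same block of the other. Twisted tokens are distinct, and distinct tokens in one $\oplus$-orbit are twisted.

An \emph{$r$-line} is a set $\{x\oplus\lambda\delta_r\mid\lambda\in\Z_p\}$. Its \emph{core} is the common restriction of its tokens to the blocks in $C_r$. Each token lies on exactly one $r$-line. By (G1), two lines that share two tokens are equal and belong to the same variable.

Fix a token $o$ and put $x_v=o\oplus\hat v$. The \emph{standard} $r$-lines are $L_r^0$, through $x_{e_{i_r}}$ and $x_{e_{j_r}}$, and $L_r^1$, through $x_{e_{l_r}}$. They are distinct by (G2). By (G1) they have the same core, which we call the \emph{core of $r$}. An $r$-line with this core is \emph{proper}. The \emph{clause tokens} are the $x_{e_i}$ with $i$ a clause, and $K$ is the set of these.

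\begin{lemma}\label{lem:incidence}
\begin{enumerate}
\item The token of a clause lies on a proper $r$-line $L$ iff $L=L_r^\varepsilon$ for a literal $r^\varepsilon$ of that clause.
\item If a token on a standard $s$-line extends the core of $r\neq s$, it is the token of a clause mentioning both $r$ and $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x_v$ extends the core of $r$, then $v$ vanishes outside $I_r$, by (G2). For $v=e_i$ this gives the first item. In the second, $v$ is $e_{i_s}$ or $e_{l_s}$ plus a multiple of $e_{j_s}-e_{i_s}$. Unless $v$ is a basis vector, its coordinates $i_s$ and $j_s$ are both nonzero, contrary to~\eqref{eq:pair}. So $v=e_i$ with $i\in I_r\cap I_s$, and such an index is a clause.
\end{proof}

A \emph{state} is a family $\Lambda=(L_1,\ldots,L_m)$, with $L_r$ a proper $r$-line, whose union contains $K$. Its \emph{configuration} is the multiset
\[ S(\Lambda)=L_1+\cdots+L_m-K. \]
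An assignment is \emph{compatible} with $\Lambda$ if it makes $r^\varepsilon$ true whenever $L_r=L_r^\varepsilon$. By Lemma~\ref{lem:incidence}, every compatible assignment is a solution. Conversely, a solution $\mu$ gives a state consisting of standard lines. We write $S_\mu$ for its configuration.

\begin{lemma}\label{lem:config}
A configuration $S(\Lambda)$ has no repeated token. Each token on a non-standard line of $\Lambda$ belongs to $S(\Lambda)$ and is twisted with every other token of $S(\Lambda)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:incidence}, the standard lines of $\Lambda$ meet only in clause tokens, and non-standard lines contain no clause token. By (T1), a clause token lies on at most two lines of $\Lambda$, so it occurs at most once in $S(\Lambda)$. Distinct tokens on one line are twisted. It remains to show that $x\in L_r$ and $y\in L_s\cap S(\Lambda)$ are twisted when $L_r$ is non-standard and $s\neq r$.

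Suppose $L_s$ is non-standard. A clause mentioning both $r$ and $s$ would be covered by a third line, and some compatible assignment would make three of its literals true. Hence $I_r\cap I_s=\emptyset$. The form $\phi_{r,I_s}$ lies in $C_r\cap C_s$. In that block, $x$ and $y$ are the rotations of $o$ by $0$ and by $n+1$, so they are twisted.

Suppose $L_s$ is standard. In each block of $C_r$, both $x$ and $y$ are rotations of $o$. So they are twisted unless $y$ extends the core of $r$. In that case $y$ is the token of a clause mentioning $r$. As $y\in S(\Lambda)$, it lies on two standard lines of $\Lambda$. Again some compatible assignment makes three literals of the clause true, contrary to (T1).
\end{proof}

A \emph{move} replaces an $r$-line contained in a multiset of tokens by an $r$-line with the same core. Moves generate an equivariant congruence $\sim$ on the commutative semigroup of nonempty finite multisets of tokens.

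\begin{lemma}\label{lem:moves}
Every line contained in $S(\Lambda)$ is one of the lines $L_r$ of $\Lambda$, and moving it gives the configuration of the state with $L_r$ replaced. For solutions $\mu,\nu$, we have $S_\mu\sim S_\nu$ iff $\mu$ and $\nu$ are connected.
\end{lemma}
\begin{proof}
A line contained in $S(\Lambda)+K$ has $p>m$ tokens. It shares two of them with some $L_r$, and so equals $L_r$. In particular $S(\Lambda)$ determines $\Lambda$. Moreover, $L_r\subseteq S(\Lambda)$ iff the other lines cover $K$. This proves the first statement.

If solutions $\mu,\nu$ differ only at $r$, every clause has a true literal of another variable. So one move takes $S_\mu$ to $S_\nu$. Conversely, consider a move of $L_r$. The assignments compatible with the other lines form a subcube consisting of solutions. This subcube is connected, and contains all assignments compatible with the state before or after the move. Hence a sequence of moves from $S_\mu$ to $S_\nu$ connects $\mu$ to $\nu$.
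\end{proof}

\subsubsection{A Strong Model}

We must show that strong models impose no further identifications between configurations. This requires control of the symmetries of every part of a configuration, including those that hold only up to $\sim$.

\begin{lemma}\label{lem:strongclass}
Let $S$ be a nonempty submultiset of a configuration, with $\sim$-class $[S]$. If $\pi\cdot S\sim S$, then $\pi$ fixes $\supp([S])$ pointwise.
\end{lemma}
\begin{proof}
Write the configuration as $S+Z$. By Lemma~\ref{lem:moves}, $S'+Z$ is a configuration for each $S'\in[S]$. Let $R$ be the set of variables $r$ such that some member of $[S]$ contains an $r$-line. For $r\notin R$, the line $L_r$ is the same in all the corresponding states.

The permutation $\pi$ maps $[S]$ to itself. If a member contains an $r$-line $L$, then a member contains the $r$-line $\pi\cdot L$, and both lines are proper. So $\pi$ fixes every atom of the core of $r$, for all $r\in R$.

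Call a token \emph{stuck} if it belongs to some $S'\in[S]$ but to no line contained in that $S'$. The set $U$ of stuck tokens is invariant under $\pi$. Let $\mathcal L$ consist of the lines $L_r$ for $r\notin R$ and the lines $L_r^0,L_r^1$ for $r\in R$. Then $|\mathcal L|\leq2m<p$.

\smallskip\noindent\emph{Step 1: $\mathcal L$ covers $U$, and the tokens of $U$ are pairwise twisted.}
Let $x$ be stuck in $S'$. It lies on a line $L_r$ of the state of $S'+Z$. Suppose $r\in R$ and $L_r$ is non-standard. Then $L_r$ is contained in $S'+Z$ but not in $S'$, so it meets $Z$. Some member of $[S]$ contains a proper $r$-line, which we can move to $L_r$. This produces a configuration with a repeated token, contrary to Lemma~\ref{lem:config}. Hence $L_r\in\mathcal L$.

Tokens on standard lines lie in the $\oplus$-orbit of $o$, so distinct ones are twisted. A token on a non-standard line of $\mathcal L$ belongs to every $S'+Z$. By Lemma~\ref{lem:config} it is twisted with every other stuck token.

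\smallskip\noindent\emph{Step 2: $\pi$ fixes every stuck token.}
Suppose $\pi$ moves $x\in U$. Since $x$ and $\pi\cdot x$ are twisted, $\pi$ rotates a block of $x$ nontrivially. As $p$ is prime, $x,\pi\cdot x,\ldots,\pi^{p-1}\cdot x$ are distinct. Two of them lie on one line $L\in\mathcal L$, say an $s$-line. So there are $y\in L\cap U$ and a power $\pi'$ of $\pi$ with $\pi'\cdot y=y\oplus\lambda\delta_s$ and $\lambda\neq0$. Iterating $\pi'$ shows that $L\subseteq U$.

Suppose $L$ is non-standard. Then $s\notin R$ and $L\subseteq S+Z$. No stuck token lies in $Z$, because configurations have no repetitions. So $L\subseteq S$, which contradicts $s\notin R$.

Thus $L$ is standard. For $r\neq s$ we have $\phi_{r,\emptyset}\in C_r\setminus C_s$. So $\pi'$ moves the atoms in that block of $o$, and these belong to the core of $r$. Therefore $R\subseteq\{s\}$. If $R=\emptyset$, then $[S]=\{S\}$ and $L\subseteq U\subseteq S$, which is impossible. If $R=\{s\}$, the members of $[S]$ are the multisets $L'+S_1$, with $S_1$ fixed and $L'$ any proper $s$-line. Then $L\subseteq U\subseteq S_1$, so the member $L+S_1$ has a repeated token. This is again impossible.

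\smallskip\noindent\emph{Step 3: every atom of $\supp([S])$ occurs in a stuck token or in the core of some $r\in R$.}
Let $a$ be an atom occurring in neither. Choose $S'\in[S]$ with the fewest tokens containing $a$. Such a token is not stuck, so it lies on an $r$-line $L\subseteq S'$ with $r\in R$. For a new atom $c$, the line $(a\ c)\cdot L$ has the same core as $L$. Moving $L$ to it lowers the count. So $a$ does not occur in $S'$, and is fresh for $[S]$.

\smallskip
We have shown that $\pi$ fixes all the atoms described in Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
The upper bounds are Lemmas~\ref{lem:pspace} and~\ref{lem:ptime}. For a nonempty multiset $S$ of tokens, let $t_S$ be the ground term $\sum_{x\in S}\code x$, in any order and bracketing. The numbers $p$ and $|\Phi|$ are polynomial in the size of the formula, so $t_{S_\mu}$ can be built in polynomial time. By Lemmas~\ref{lem:tidy} and~\ref{lem:moves}, it suffices to prove
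\[ S_\mu\sim S_\nu\iff{}\vDash^s_\T t_{S_\mu}=t_{S_\nu}. \]

Let $L$ be an $r$-line and $x\in L$. Let $\pi$ map $x$ to $x\oplus\delta_r$ and fix the atoms outside $x$. Then $\pi$ permutes $L$, so it fixes the value of $t_L$ in every model. It moves all atoms of $L$ outside the core. In a strong model the value of $t_L$ is therefore supported by the atoms of the core. Any $r$-line with the same core is $\rho\cdot L$ for a permutation $\rho$ fixing these atoms. So moves preserve values in strong models, which gives the implication from left to right.

Conversely, let $\mathcal C$ be the set of all $\rho\cdot S$, where $\rho$ is a permutation and $S$ is a nonempty submultiset of a configuration. It is closed under permutations and nonempty submultisets, and under $\sim$ by Lemma~\ref{lem:moves}. Its complement is therefore an equivariant ideal and a union of $\sim$-classes. Let $N$ be the semigroup of $\sim$-classes with this ideal collapsed to $\bot$. It is strong by Lemma~\ref{lem:strongclass}. Apply Lemma~\ref{lem:AN} with $g(x)=[\{x\}]$. In the strong model $\nalg A(N)$, the terms $t_{S_\mu}$ and $t_{S_\nu}$ have values $[S_\mu]$ and $[S_\nu]$. If the equation is strongly valid, these classes are equal.
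\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

For an A/C theory, a ground equation is valid in all nominal models exactly when its sides are $\alpha$-equivalent modulo the axioms. This can be tested in polynomial time by passing to de Bruijn indices, flattening and sorting. Theorem~\ref{thm:complexity} shows that, with an associative-commutative symbol, the restriction to strong carriers turns this problem into a PSPACE-complete one.

The results also help in choosing a calculus. For a rigid first-order theory, $\F$ derives exactly the strongly valid equalities, and the ground term algebra is one of the strong models. For a non-rigid first-order theory, the strong models identify ground terms that $\F$ keeps apart. Then $\F^+$ is appropriate if strong models are intended, while the systems of~\cite{CFN2,CFGN} address all nominal models.

Theorem~\ref{thm:main} allows axioms with atoms, binders and contexts, whereas Theorem~\ref{thm:rigid} is limited to first-order axioms. We leave open an analogue of rigidity for axioms with binders. We also leave open the complexity of strong validity when idempotency is added to associativity and commutativity, since our upper bound relies on preservation of size.

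\section{Conclusion}\label{sec:conclusion}

We strengthened the soundness theorem of~\cite{CFN} to a soundness and completeness theorem for all theories, at the price of three rules. Among first-order theories, the extra rules are redundant for equalities exactly in the rigid case. For A/C theories the complete calculus is decidable. It takes polynomial time when there is no associative-commutative symbol, and is PSPACE-complete when there is one.

\end{document}
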